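\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{algorithm,algorithmic,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bsb}{\boldsymbol{b}}
\newcommand{\bse}{\boldsymbol{e}}
\newcommand{\bsmu}{\boldsymbol{\mu}}
\newcommand{\bsxi}{\boldsymbol{\xi}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Optimal hardness of sparse probability measure recovery\\ via lossless expanders}
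\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well sparse probability measures on $n$ points can be recovered from worst-case linear measurements in polynomial time. For every $\varepsilon>0$, we prove that $\ell_0$-regularized least squares over the probability simplex is NP-hard to approximate within $n^{1-\varepsilon}$. Ignoring the regularizer already gives the factor $n$. We then show that identifiability does not remove the difficulty. Unless NP has randomized quasi-polynomial-time algorithms, a measure with at most $n^{\varepsilon}$ atoms cannot be recovered efficiently from $\lfloor n^{1-\varepsilon}\rfloor$ noiseless measurements in general position. Under the same assumption, the lower restricted eigenvalue bound that suffices for linear programming has the best exponent among all efficient algorithms. Unless NP has deterministic quasi-polynomial-time algorithms, the sparsest solution of a real linear system and the spark of a matrix also cannot be approximated within $n^{1-\varepsilon}$.
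\end{abstract}

\section{Introduction}

We study the computational limits of the problem
\begin{equation}\label{opt}
\begin{aligned}
\min_{\bsx\in\R^n}\quad & F(\bsx):=\tfrac12\|\m A\bsx-\bsb\|^2+\lambda\|\bsx\|_0\\
\text{subject to}\quad & \mathbf 1_n^\top\bsx=1,\ \bsx\ge0,
\end{aligned}
\end{equation}
where $\m A\in\R^{m\times n}$, $\bsb\in\R^m$ and $\lambda>0$. Its purpose is to recover a probability vector $\bsx^*$ with few atoms from $\bsb\approx\m A\bsx^*$, as in hyperspectral unmixing. If $\bsx^*$ has $k$ atoms and every $2k$ columns of $\m A$ are linearly independent, then $\m A\bsx^*$ identifies $\bsx^*$~\cite{DE}. Guarantees for efficient methods, such as iterative hard thresholding~\cite{BD}, assume much more, typically a restricted isometry condition.

Pan and Yan~\cite{PY}, noting the strength of these assumptions, attacked the $\ell_0$ model directly. Their method first solves the problem without the penalty and then takes Bregman proximal gradient steps, each of which they compute exactly. They proved convergence to a local minimizer for every $\m A$ and observed accurate recovery in experiments. This leaves two questions. How close to the global minimum of~\eqref{opt} can an efficient method get? Can an efficient method recover every measure that is identifiable by a wide margin?

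Finding the sparsest solution of a real linear system is NP-hard~\cite{Nat}. Amaldi and Kann~\cite{AK}, building on~\cite{ABSS}, excluded the approximation factor $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms. Factors of this form were later obtained for approximate solutions~\cite{FKT} and for the sparsest nonzero vector in a real subspace~\cite{BGLR}. All of them are $n^{o(1)}$. Additive lower bounds for penalized problems appear in~\cite{CYW}. Polynomial factors have been announced for the binary nearest codeword and closest lattice vector problems~\cite{OAI}, whose unknowns are bits or integers.

Less is known under a promise of identifiability. The paper~\cite{ZWJ} showed that the prediction error of efficient sparse estimators must depend on a restricted eigenvalue when there is noise. Over finite fields, the paper~\cite{DMS} proved hardness of decoding just beyond half of the minimum distance, which is outside the range of uniqueness. On the positive side, efficient prediction is possible for essentially arbitrary matrices if the support is random~\cite{CMS}.

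This paper answers both questions for worst-case inputs. We prove that~\eqref{opt} is NP-hard to approximate within $n^{1-\varepsilon}$, even for $\m A$ with entries $0,\pm1$ and $\lambda=n^{-2}$ (Theorem~\ref{thm:np} and Corollary~\ref{cor:opt}). The exponent is optimal, since a minimizer of the unpenalized problem attains the factor $n$. Next, assuming that NP has no randomized quasi-polynomial-time algorithms, we prove that noiseless recovery of $n^\varepsilon$ atoms remains hard when every $n^{1-\varepsilon}$ columns are independent (Theorem~\ref{thm:id} and Corollary~\ref{cor:rec}). The independence is quantitative and locates a threshold. Let $\rho_s$ be the normalized smallest eigenvalue on $s$ columns, with $s=\lfloor n^{1-\varepsilon}\rfloor$. Linear programming succeeds if $\rho_s>2n^{\varepsilon}/s$, whereas recovery is hard if one is promised only $\rho_s\ge n^{-\varepsilon}/s$. The construction also raises the factor of~\cite{AK} to $n^{1-\varepsilon}$ under the same assumption as there (Corollary~\ref{cor:real}).

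The proofs do not use the PCP theorem. They rest on the expanders of Guruswami, Umans and Vadhan~\cite{GUV}. Using far fewer hash functions than the size of the lists they decode is an idea from~\cite{Um,TUZ}, where it gives polynomial gaps for the lightest accepted input of a monotone circuit. There the gates are free, while here every auxiliary unknown counts. We also use the Sherali--Adams equations~\cite{SA}, rounding by conditioning~\cite{BRS}, and the $\ell_1$ stability of expander matrices~\cite{BGIKS}. Constant gaps for lists of local assignments were obtained without PCPs in~\cite{BK}. The new ingredients are a tree of hash values that can be decoded from any sparse approximate solution, and two constructions that prevent cancellation in signed solutions.

\textbf{Notation.} The probability simplex is $\Delta_n$. A vector is $s$-sparse if $\|\bsx\|_0\le s$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the absolute values of the entries of an array. Norms of linear maps are induced by $\|\cdot\|_1$. We write $\bse_u$ for a unit vector, $\bsx_B$ for the restriction of $\bsx$ to $B$, and $\avg$ for a uniform average. A \emph{fiber} of a tensor is obtained by fixing all indices except one. The \emph{column weight} of a matrix is the largest number of nonzeros in a column.

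\section{The Proposed Reduction}

Subsection~\ref{sec:exp} collects the facts about expanders that we need. Subsection~\ref{sec:red} turns a Boolean formula into an instance of~\eqref{opt}, and Subsection~\ref{sec:ana} analyzes this instance.

Throughout the paper, $\Phi$ is a 3-CNF formula with $N=2^d$ variables and at most $2N$ clauses, where $N$ exceeds a constant depending on $\varepsilon$. Any formula takes this form, with the same number of solutions, after we add variables that are forced to be zero. Assignments are elements of $\F_2^N$, and $\gamma:=N^{-5}$.

\subsection{Introduction to lossless expanders}\label{sec:exp}

Consider maps $h_i:U\to\Sigma$ between finite sets, indexed by $i\in I$, with $D:=|I|\ge4$. The elements of $E:=I\times\Sigma$ are called \emph{cells}. The \emph{neighbors} of $u\in U$ are the $D$ cells $(i,h_i(u))$, and $\Gamma(B)$ is the set of all neighbors of elements of $B$. Let $\m H\in\{0,1\}^{E\times U}$ be the incidence matrix.

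\begin{definition}
For an integer $L$, the family $(h_i)_{i\in I}$ is an $L$-expander if $|\Gamma(B)|\ge(1-\gamma)D|B|$ for all $B\subseteq U$ with $|B|\le L$.
\end{definition}

We use the following result~\cite[Theorem 3.3]{GUV}. Let $Q$ be an irreducible polynomial of degree $N$ over $\F_q$. For $i\in\F_q$ and a polynomial $u$ of degree less than $N$, put
\begin{equation}\label{guv}
h_i(u)=\big(u(i),\,(u^{\kappa}\bmod Q)(i),\,\dots,\,(u^{\kappa^{\nu-1}}\bmod Q)(i)\big)\in\F_q^{\nu}.
\end{equation}
Then $|\Gamma(B)|\ge\big(q-(N-1)(\kappa-1)\nu\big)|B|$ whenever $|B|\le\kappa^\nu$.

We always take $\kappa$ to be a power of two, $q=\kappa N^7$ and $\nu\le N$, and we identify $\F_2^N$ with the polynomials whose coefficients are $0$ or $1$. Then~\eqref{guv} is a $\kappa^\nu$-expander on $\F_2^N$. Its maps are $\F_2$-linear because squaring is additive. They can be constructed and evaluated deterministically in time polynomial in $N$ and $\log q$~\cite{GUV}.

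The \emph{formula expander} has the index set $I=\F_q\times\{\text{clauses of }\Phi\}$ and the alphabet $\Sigma=\F_q^\nu\times\F_2^3$. Its map with index $(i,C)$ returns~\eqref{guv} together with the three bits of $u$ read by $C$. This is again a linear $\kappa^\nu$-expander. A cell is \emph{rejecting} if its three bits falsify its clause. A satisfying assignment has no rejecting neighbors, and every other assignment has at least $D/(2N)$.

\begin{lemma}\label{lem:exp}
Every $L$-expander has the following properties.
\begin{enumerate}[i)]
\item If $|B|\le L$, each cell of $\Gamma(B)$ can be given an \emph{owner} among its neighbors in $B$, so that every $u\in B$ owns at least $(1-2\gamma)D$ cells.
\item Let $\bsmu\in\R^U$ be $L$-sparse, and let each point of its support have at least $\theta D$ neighbors in $Z\subseteq E$. Then $\|(\m H\bsmu)_Z\|_1\ge(\theta-4\gamma)D\|\bsmu\|_1$. In particular, $\|\m H\bsmu\|_1\ge\|\bsmu\|_1$.
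\item If $|B|\le L$, there is a linear map $\m J_B:\R^E\to\R^B$ of norm at most $2/D$ with $\m J_B\m H=\Id$ on $\R^B$.
\item If $Z\subseteq E$ and $4|Z|/D<L$, there is a set $B$, called a \emph{closure} of $Z$, such that $|B|\le4|Z|/D$ and every $u\notin B$ has at least $D/2$ neighbors outside $Z\cup\Gamma(B)$. For all $L$-sparse $\bsmu$ and all $\bsy$ supported in $Z$,
\begin{equation}\label{closure}
\|\bsmu_{U\setminus B}\|_1\le\frac4D\|\m H\bsmu-\bsy\|_1.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
i) At least $(1-2\gamma)D|B|$ cells have exactly one neighbor in $B$. Some $u\in B$ is therefore adjacent to at least $(1-2\gamma)D$ such cells. Give them to $u$ and apply induction to $B\setminus\{u\}$.

ii) Choose owners for the support of $\bsmu$. At each cell, $|\m H\bsmu|$ is at least the absolute weight of the owner minus the absolute weights of the other neighbors. After summing over $Z$, the coefficient of $|\mu_u|$ is at least $(\theta-2\gamma)D-2\gamma D$.

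iii) Let $(\m J\bsy)_u$ be $1/D$ times the sum of $\bsy$ over the cells owned by $u$. Then $\m J$ has norm at most $1/D$, and $\m J\m H-\Id$ has norm at most $4\gamma\le1/2$ on $\R^B$. Take $\m J_B=(\m J\m H)^{-1}\m J$.

iv) Start from $B=\emptyset$ and add, one at a time, elements that violate the required property. At every stage $|\Gamma(B)|\le|Z|+D|B|/2$. As long as $|B|\le L$, expansion gives $|B|\le4|Z|/D<L$. The process therefore stops with this bound. Outside $Z\cup\Gamma(B)$, the vector $\m H\bsmu-\bsy$ equals $\m H\bsmu_{U\setminus B}$. Thus ii) with $\theta=1/2$ gives~\eqref{closure}.
\end{proof}

\subsection{Applying expanders to problem~\eqref{opt}}\label{sec:red}

Place the $N$ variables of $\Phi$ at the leaves of a complete binary tree with root $o$. The children of a node $v$ are $v'$ and $v''$. Let $U_v\subseteq\F_2^N$ consist of the strings supported on the leaves below $v$, and let $u_v\in U_v$ be the restriction of $u$. By linearity, $h_i(u_v)=h_i(u_{v'})+h_i(u_{v''})$.

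We introduce a set $\mathcal V$ of \emph{registers} with values in $\Sigma$. There is a register $y_{v,i}$ for every node $v$ and every $i\in I$, and a register $w_v$ for every leaf $v$. For a leaf, fix a surjection $\phi_v$ from $\Sigma$ onto the two-element set $U_v$. The \emph{rules} are
\begin{equation}\label{rules}
y_{v,i}=h_i(\phi_v(w_v))\ \text{ at leaves},\qquad
y_{v,i}=y_{v',i}+y_{v'',i}\ \text{ at other nodes},\qquad
(i,y_{o,i})\text{ is not rejecting}.
\end{equation}
A \emph{pattern} $\alpha$ assigns values to a subset of $\mathcal V$, called its domain, whose size is denoted by $|\alpha|$. Algorithm~\ref{alg} builds a matrix whose columns are indexed by small patterns.

\begin{algorithm}
\caption{Reduction from 3-SAT to~\eqref{opt}}\label{alg}
\begin{algorithmic}
\REQUIRE A formula $\Phi$ and an integer constant $r\ge6$.
\STATE \textbf{(Hashing step)}: Build the formula expander with $\kappa=N^r$ and $\nu=r$, so that $L=N^{r^2}$.
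\STATE \textbf{(Column step)}: Create an unknown $x_\alpha$ for every pattern with $|\alpha|\le r$.
\STATE \textbf{(Row step)}: For every $\alpha$ with $|\alpha|<r$ and every register $w$ outside its domain, create the row
\begin{equation}\label{marginal}
x_\alpha-\sum_{y\in\Sigma}x_{\alpha\cup\{w\mapsto y\}}.
\end{equation}
For every $\alpha$ with $|\alpha|\le r$ that violates a rule in~\eqref{rules}, create the row $x_\alpha$.
\RETURN The matrix $\m A$ with these rows, and $\bsb=0$.
\end{algorithmic}
\end{algorithm}

Let $k$ be the number of subsets of $\mathcal V$ with at most $r$ elements. A satisfying assignment $u$ gives values to all registers that obey the rules, with $y_{v,i}=h_i(u_v)$. The uniform measure $\bsx^*$ on the $k$ restrictions of these values satisfies $\m A\bsx^*=0$.

\subsection{Analysis of Algorithm~\ref{alg}}\label{sec:ana}

Fix $\bsx\in\Delta_n$. Let $\zeta(\alpha)$ be the sum of the absolute values of $\m A\bsx$ over the rows created for patterns that extend $\alpha$, including $\alpha$ itself. Suppose that $x_\alpha>0$ and $|\alpha|\le r-5$. For a set $W$ of at most five registers and $\beta\in\Sigma^W$, define
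\[
\pi_W(\beta)=x_{\alpha\cup\beta}/x_\alpha,
\]
with the value zero if $\beta$ contradicts $\alpha$. A value $y$ of a register $w$ is \emph{light} if $\pi_{\{w\}}(y)<16/L$. We call $\alpha$ \emph{good} if $\zeta(\alpha)\le\gamma x_\alpha$ and the light values of each register $w$ have total $\pi_{\{w\}}$-mass at most $\gamma$.

\begin{lemma}\label{lem:cond}
\textbf{(Conditioning)} If
\begin{equation}\label{hyp}
\|\m A\bsx\|_1\le\eta:=\frac{\gamma^r}{4k}\qquad\text{and}\qquad s:=\|\bsx\|_0<\frac1{4k}\Big(\frac{\gamma L}{16}\Big)^{r-5},
\end{equation}
then a good pattern exists.
\end{lemma}

\begin{proof}
Summing the rows~\eqref{marginal} shows that the mass of $\bsx$ on each of the $k$ domains is within $\eta$ of $x_\emptyset$. Hence $x_\emptyset\ge1/(2k)$. Put
\[
\Psi(\alpha)=\zeta(\alpha)+\frac\eta s\,\big|\{\beta\supseteq\alpha:x_\beta>0\}\big|.
\]
Assume that no pattern is good. For $0\le j\le r-5$, we construct $\alpha_j$ of size $j$ with
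\begin{equation}\label{chain}
0<x_{\alpha_j}\le(16/L)^j,\qquad\Psi(\alpha_j)\le\gamma^{r-j}x_{\alpha_j}.
\end{equation}
The empty pattern works for $j=0$, because $\Psi(\emptyset)\le2\eta$.

By~\eqref{chain}, $\zeta(\alpha_j)\le\gamma x_{\alpha_j}$. Since $\alpha_j$ is not good, some register $w$ has light mass above $\gamma$, and $w$ must lie outside the domain of $\alpha_j$. The patterns $\alpha_j\cup\{w\mapsto y\}$ with light $y$ have total $\bsx$-mass above $\gamma x_{\alpha_j}$. No two of them have a common extension, so their values of $\Psi$ sum to at most $\Psi(\alpha_j)$. One of them therefore satisfies~\eqref{chain} for $j+1$.

At $j=r-5$, we obtain $\eta/s\le\Psi(\alpha_j)\le\gamma^5(16/L)^{r-5}$, which contradicts~\eqref{hyp}.
\end{proof}

\begin{lemma}\label{lem:dec}
\textbf{(Decoding)} If a good pattern exists, then $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
Fix a good $\alpha$. For $W'\subseteq W$, summing the rows~\eqref{marginal} shows that the marginal of $\pi_W$ on $W'$ is within $\gamma$ of $\pi_{W'}$ in the $\ell_1$ norm. In particular, $\pi_W$ has mass between $1-\gamma$ and $1+\gamma$. It gives mass at most $\gamma$ to violations of the rules. For an event, let $\Pr$ denote its $\pi_W$-mass, where $W$ is the set of registers that it mentions. Union bounds over a bounded number of events then hold up to $O(\gamma)$, provided that at most five registers occur in total. This is the case below, and all implied constants are absolute.

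We show that every node $v$ of height $t$ has a register $w_v$ and a map $\phi_v:\Sigma\to\F_2^N$ with
\begin{equation}\label{inv}
\avg_{j\in I}\Pr\big[h_j(\phi_v(w_v))\ne y_{v,j}\big]\le\delta_t,\qquad\text{where }\delta_0=\gamma,\quad\delta_{t+1}=8\delta_t+O(\gamma).
\end{equation}
For leaves this follows from the first rule. Let $v$ have height $t+1$, and put $u=\phi_{v'}(w_{v'})+\phi_{v''}(w_{v''})$, which is a function of two registers. Linearity and the second rule give
\begin{equation}\label{merge}
\avg_j\Pr[h_j(u)\ne y_{v,j}]\le2\delta_t+O(\gamma).
\end{equation}

It remains to replace these two registers by one. Let $Z$ contain the cells $(j,y)$ for which $y$ is not a light value of $y_{v,j}$. Then $|Z|\le DL/8$, so $Z$ has a closure $B$ with $|B|\le L$. Strings outside $B$ have at least half of their neighbors outside $Z$. Since $\alpha$ is good,~\eqref{merge} yields
\[
\Pr[u\notin B]\le2\avg_j\Pr[(j,h_j(u))\notin Z]\le4\delta_t+O(\gamma).
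\]
Let $\psi_i(y)$ be the owner of the cell $(i,y)$ in $B$, or zero if it has none. By Lemma~\ref{lem:exp}~i),
\[
\avg_i\Pr[\psi_i(h_i(u))\ne u]\le4\delta_t+O(\gamma).
\]
Together with~\eqref{merge}, this gives an index $i$ with $\Pr[\psi_i(y_{v,i})\ne u]\le6\delta_t+O(\gamma)$. Set $w_v=y_{v,i}$ and $\phi_v=\psi_i$. One more use of~\eqref{merge} proves~\eqref{inv} for $v$.

At the root, $\delta_d=O(8^d\gamma)=O(N^{-2})$. By the third rule,
\[
\avg_j\Pr\big[(j,h_j(\phi_o(w_o)))\text{ is rejecting}\big]=O(N^{-2}).
\]
If $\Phi$ were unsatisfiable, the left side would be at least $(1-\gamma)/(2N)$.
\end{proof}

\begin{theorem}\label{thm:np}
Fix $\varepsilon\in(0,1/2)$. Given $\m A\in\{0,\pm1\}^{m\times n}$ with column weight at most $n^\varepsilon$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}[i)]
\item $\m A\bsx^*=0$ for some $\bsx^*\in\Delta_n$ that is uniform on at most $n^\varepsilon$ atoms.
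\item $\|\m A\bsx\|_1\ge n^{-\varepsilon}$ for every $\bsx\in\Delta_n$ with at most $n^{1-\varepsilon}$ atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
In Algorithm~\ref{alg}, $|\Sigma|=8N^{r(r+7)}$ and $|\mathcal V|\le N^{r+10}$. Thus $k$, $1/\eta$ and the column weight are at most $N^{O(r^2)}$, with an absolute implied constant. From $|\Sigma|^r\le n\le k|\Sigma|^r$ we get $n=N^{r^3+O(r^2)}$, so the algorithm runs in polynomial time for fixed $r$. The sparsity bound in~\eqref{hyp} is $N^{r^3-O(r^2)}$. Choose $r$ to be a sufficiently large multiple of $\lceil1/\varepsilon\rceil$. A satisfiable formula gives i), and an unsatisfiable one gives ii) by Lemmas~\ref{lem:cond} and~\ref{lem:dec}.
\end{proof}

\begin{corollary}\label{cor:opt}
For every $\varepsilon\in(0,1)$, problem~\eqref{opt} is NP-hard to approximate within $n^{1-\varepsilon}$, even if $\m A\in\{0,\pm1\}^{m\times n}$, $\bsb=0$ and $\lambda=n^{-2}$. For every instance, any minimizer of $\|\m A\bsx-\bsb\|$ over $\Delta_n$ is within a factor $n$ of the optimum.
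\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:np} with $\varepsilon'=\varepsilon/3$. In case i), $\min F\le n^{-2+\varepsilon'}$. In case ii), let $\bsx\in\Delta_n$ have $s$ atoms. If $s>n^{1-\varepsilon'}$, then $F(\bsx)\ge n^{-1-\varepsilon'}$. Otherwise, $\m A\bsx$ has at most $sn^{\varepsilon'}$ nonzeros, and the Cauchy--Schwarz inequality gives
\[
F(\bsx)\ge\frac{n^{-3\varepsilon'}}{2s}+\frac s{n^2}\ge n^{-1-3\varepsilon'/2}.
\]
The ratio between the two cases exceeds $n^{1-\varepsilon}$. The second claim follows from $1\le\|\bsx\|_0\le n$ on $\Delta_n$.
\end{proof}

\begin{remark}
Adding one to every entry of $\m A$ and $\bsb$ does not change $F$ on the simplex. The hardness therefore also holds for nonnegative matrices with entries $0,1,2$.
\end{remark}

\section{Recovery of Identifiable Measures}

The proof above uses the positivity of $\bsx$. Identifiability concerns differences of measures, which are signed, and the matrix of Algorithm~\ref{alg} does have sparse signed null vectors. Subsection~\ref{sec:base} gives a system without spurious solutions up to a small polynomial sparsity. Subsection~\ref{sec:amp} raises the exponent to $1-\varepsilon$, and Subsection~\ref{sec:main} draws the consequences.

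Throughout this section, $c\ge2$ and $r$ are integer constants, and
\[
\kappa=2^{d^2},\qquad P=\kappa^{d^2}=2^{d^4},\qquad\ell=7c.
\]
We write $a\lesssim b$ for $a\le2^{O(d^3)}b$, where the implied constant depends only on $c$ and $r$. Such factors are $P^{o(1)}$. For a constant integer $a$, the choice $\nu=ad^2+1$ in~\eqref{guv} gives a $\kappa P^a$-expander with $D=2^{O(d^2)}$ and $|E|\lesssim P^a$. The same bounds hold for the formula expander.

\subsection{A system that prevents cancellation}\label{sec:base}

Take the formula expander with $L=\kappa P^{2c}$. Since $|\Sigma|^2\le2^N$, composing its maps with an injection $\Sigma^2\to\F_2^N$ gives an $L$-expander $g_j:\Sigma^2\to\Sigma$, $j\in I$. We use it to attach to each node a hash of the assignment \emph{outside} that node. This keeps apart terms that would otherwise cancel.

For every node $v$ and every sequence $\tau\in(I\times I)^{\mathrm{depth}(v)}$, there are two unknown arrays. The first is $\m X_{v,\tau}\in\R^{E\times\Sigma}$. The second is $\m Y_{v,\tau}\in\R^{E\times E\times\Sigma}$ at an internal node, and $\m Y_{v,\tau}\in\R^{U_v\times\Sigma}$ at a leaf. At internal nodes we require, for all values of the free indices,
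\begin{align}
\m X_{v,\tau}((i,y),z)&=\sum_{y'+y''=y}\m Y_{v,\tau}((i,y'),(i,y''),z),\label{up}\\
\m X_{v',(\tau,i,j)}(p,z')&=\sum_{(y,z):\,g_j(y,z)=z'}\m Y_{v,\tau}(p,(i,y),z),\label{left}\\
\m X_{v'',(\tau,i,j)}(p,z')&=\sum_{(y,z):\,g_j(y,z)=z'}\m Y_{v,\tau}((i,y),p,z).\label{right}
\end{align}
At leaves we require $\m X_{v,\tau}=(\m H\otimes\Id)\m Y_{v,\tau}$. At the root we require $\m X_{o,\emptyset}(p,z)=0$ if $z\ne0$ or $p$ is rejecting. Let $\m M$ be the matrix of this homogeneous system and $\Omega$ its set of columns. Its entries are $0,\pm1$, and its column weight is $O(D)$. Moreover, $|\Omega|\lesssim|\Sigma|^3\lesssim P^{6c}$, so $|\Omega|\le P^\ell$.

A satisfying assignment $u$ gives a solution $\bsxi(u)$ as follows. Set
\[
z_{o,\emptyset}=0,\qquad z_{v',(\tau,i,j)}=g_j(h_i(u_{v''}),z_{v,\tau}),\qquad z_{v'',(\tau,i,j)}=g_j(h_i(u_{v'}),z_{v,\tau}),
\]
and let
\[
\m X_{v,\tau}=\m H\bse_{u_v}\otimes\bse_{z_{v,\tau}},\qquad
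\m Y_{v,\tau}=\m H\bse_{u_{v'}}\otimes\m H\bse_{u_{v''}}\otimes\bse_{z_{v,\tau}}.
\]
At a leaf, take $\m Y_{v,\tau}=\bse_{u_v}\otimes\bse_{z_{v,\tau}}$ instead. Partition $\Omega$ into \emph{blocks} by fixing an array and all of its indices from $I$. There are $D^{O(d)}\lesssim1$ blocks, and $\bsxi(u)$ is a $0/1$ vector with exactly one $1$ in each.

\begin{lemma}\label{lem:base}
Suppose that $\Phi$ has at most one satisfying assignment. Let $\bsxi$ be the corresponding solution, or $\bsxi=0$ if there is none. Then every $P^c$-sparse $\bsx\in\R^\Omega$ satisfies
\[
\min_{t\in\R}\|\bsx-t\bsxi\|_1\lesssim\|\m M\bsx\|_1.
\]
\end{lemma}

\begin{proof}
Let $\zeta=\|\m M\bsx\|_1$. All distances below are in the $\ell_1$ norm. Let $Z$ be the set of cells $p$ for which some $\m X_{v,\tau}(p,z)$ is nonzero, and let $B$ be a closure of $Z$. Then $|B|\le|Z|\le P^c$. Put $B_v=B\cap U_v$ and $\boldsymbol\Pi_v=\m H\m J_{B_v}$. This is a projection onto $\m H\R^{B_v}$ of norm at most two.

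At a leaf, let $C_v=U_v$ and $\m T_v=\Id$. At an internal node, let $C_v=B_{v'}+B_{v''}$, which we identify with $B_{v'}\times B_{v''}$, and let $\m T_v=\m H\otimes\m H\otimes\Id$. In both cases $|C_v|<L$.

\emph{From the leaves to the root.} We claim that, for every $v$ and $\tau$, there is $\bsmu_{v,\tau}\in\R^{C_v\times\Sigma}$ with
\begin{equation}\label{true}
\|\m Y_{v,\tau}-\m T_v\bsmu_{v,\tau}\|_1,\ \ \|\m X_{v,\tau}-(\m H\otimes\Id)\bsmu_{v,\tau}\|_1\ \le\ D^{3\,\mathrm{height}(v)}\zeta.
\end{equation}
At a leaf, take $\bsmu_{v,\tau}=\m Y_{v,\tau}$. Now suppose that~\eqref{true} holds at the children of $v$ with right side $\eta\ge\zeta$. Applying~\eqref{closure} for each $z$ shows that every $\m X_{v',\tau'}$ is within $5\eta$ of $\m H\R^{B_{v'}}\otimes\R^\Sigma$. Hence
\begin{equation}\label{proj}
\|((\Id-\boldsymbol\Pi_{v'})\otimes\Id)\m X_{v',\tau'}\|_1\le15\eta.
\end{equation}

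Let $\m Y'=((\Id-\boldsymbol\Pi_{v'})\otimes\Id\otimes\Id)\m Y_{v,\tau}$. For fixed $p$ and $i$, the function $(y,z)\mapsto\m Y'(p,(i,y),z)$ vanishes unless $\m Y_{v,\tau}(\cdot,(i,y),z)\ne0$. It is therefore $P^c$-sparse. By Lemma~\ref{lem:exp}~ii), applying the incidence matrix of $(g_j)$ does not decrease its norm. The resulting values are the right sides of~\eqref{left} with $\Id-\boldsymbol\Pi_{v'}$ applied in the index $p$. Summing over $p$ and $i$ and using~\eqref{proj}, we get
\[
\|\m Y'\|_1\le15D^2\eta+3\zeta\le18D^2\eta.
\]
By~\eqref{right}, the same bound holds for $\Id-\boldsymbol\Pi_{v''}$ applied in the second index. Thus $\m Y_{v,\tau}$ is within $54D^2\eta$ of
\[
(\boldsymbol\Pi_{v'}\otimes\boldsymbol\Pi_{v''}\otimes\Id)\m Y_{v,\tau}=\m T_v\bsmu_{v,\tau},\qquad
\bsmu_{v,\tau}:=(\m J_{B_{v'}}\otimes\m J_{B_{v''}}\otimes\Id)\m Y_{v,\tau}.
\]
The linear map on the right side of~\eqref{up} has norm one. Since the $h_i$ are linear, it sends $\m T_v\bsmu_{v,\tau}$ to $(\m H\otimes\Id)\bsmu_{v,\tau}$. This proves~\eqref{true} at $v$, because $55D^2\le D^3$.

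\emph{At the root.} Let $\eta=D^{3d}\zeta$. The root equations and Lemma~\ref{lem:exp}~ii) show that the part of $\bsmu_{o,\emptyset}$ with $z\ne0$ has norm at most $2\eta$. Only falsifying assignments contribute to rejecting cells. Lemma~\ref{lem:exp}~ii) with $\theta=1/(2N)$ therefore gives the same bound for the part on falsifying assignments with $z=0$. At most one entry remains. Let $t$ be its value, or zero if there is none. Then $\m X_{o,\emptyset}$ is within $5D\eta$ of the corresponding array of $t\bsxi$.

\emph{From the root to the leaves.} Suppose that $\m X_{v,\tau}$ is within $\eta'\ge D^{3d}\zeta$ of the corresponding array of $t\bsxi$. Consider $\bsmu_{v,\tau}-t\bse_{u_v}\otimes\bse_{z_{v,\tau}}$, where the second term is omitted if $\bsxi=0$. For each $z$ it is $L$-sparse, so its norm is at most $2\eta'$ by~\eqref{true} and Lemma~\ref{lem:exp}~ii). By~\eqref{true},~\eqref{left} and~\eqref{right}, the array $\m Y_{v,\tau}$ and the arrays $\m X_{v',(\tau,i,j)}$, $\m X_{v'',(\tau,i,j)}$ are within $D^3\eta'$ of their counterparts in $t\bsxi$. Summing over all arrays gives $\|\bsx-t\bsxi\|_1\le D^{O(d)}\zeta\lesssim\zeta$.
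\end{proof}

\subsection{Amplifying the exponent}\label{sec:amp}

An ordinary tensor power raises the number of columns and the sparsity threshold to the same power, which gains nothing. We instead store each factor at several resolutions and limit the total resolution.

Let $\Omega_\ell=\Omega$. For $a=\ell,\dots,2$, embed $\Omega_a$ in $\F_2^N$ and take on it the $\kappa P^{a-1}$-expander~\eqref{guv}. Let $\Omega_{a-1}$ be its set of cells and $\m G_a$ its incidence matrix. Finally, let $\Omega_0$ be a single point and $\m G_1$ the row of ones. For $1\le a\le\ell$, we have $|\Omega_a|\lesssim P^a$ and
\begin{equation}\label{inj}
\|\m G_a\bsy\|_1\ge\|\bsy\|_1\quad\text{for all $P^{a-1}$-sparse }\bsy.
\end{equation}

\begin{definition}
Let $\m K$ be a matrix with columns $\Omega$, and let $R\ge0$ be an integer. The system $\m K[r,R]$ has an unknown tensor $\bsx_{\bsa}\in\R^{\Omega_{a_1}\times\dots\times\Omega_{a_r}}$ for every $\bsa\in\{0,\dots,\ell\}^r$ with $|\bsa|:=\sum_ia_i\le R$. Its equations are
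\[
\m G_{a_i}^{(i)}\bsx_{\bsa}=\bsx_{\bsa-\bse_i}\ \text{ if }a_i\ge1,\qquad\m K^{(i)}\bsx_{\bsa}=0\ \text{ if }a_i=\ell,
\]
where the superscript means that the matrix acts in the $i$th index. We call $a_i$ the \emph{level} of that index.
\end{definition}

\begin{lemma}\label{lem:amp}
Let $\m K$ have entries $0,\pm1$ and column weight $\lesssim1$, and let $R\le rc$. Let $\bsx$ be a $P^{R-\ell-r}$-sparse vector of unknowns for $\m K[r,R]$, and put $\zeta=\|\m K[r,R]\bsx\|_1$.
\begin{enumerate}[i)]
\item We have $\|\bsx\|_1\lesssim\zeta+\sum_{|\bsa|\le R-\ell}\|\bsx_{\bsa}\|_1$.
\item If $\|\bsy\|_1\lesssim\|\m K\bsy\|_1$ for all $P^c$-sparse $\bsy$, then $\|\bsx\|_1\lesssim\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $R<\ell$, then $\bsx=0$, so assume that $R\ge\ell$. Each induction below has a bounded number of steps, which justifies the use of $\lesssim$.

i) Let $\bsa\ne0$ and $J=\{i:a_i\ge1\}$. We first show that a tensor $\bsy$ of the shape of $\bsx_{\bsa}$ with at most $\prod_{i\in J}P^{a_i-1}$ nonzeros satisfies
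\begin{equation}\label{tensor}
\|\bsy\|_1\lesssim\sum_{i\in J}\|\m G_{a_i}^{(i)}\bsy\|_1.
\end{equation}
For $|J|=1$ this is~\eqref{inj}. Otherwise, pick $j\in J$ and slice $\bsy$ by its $j$th index. Let $\bsy'$ consist of the slices with at most $\prod_{i\in J\setminus\{j\}}P^{a_i-1}$ nonzeros. By induction on $|J|$, its norm is $\lesssim$ the right side of~\eqref{tensor}. At most $P^{a_j-1}$ slices remain. Applying~\eqref{inj} to the fibers of $\bsy-\bsy'$ gives
\[
\|\bsy-\bsy'\|_1\le\|\m G_{a_j}^{(j)}\bsy\|_1+q\|\bsy'\|_1,
\]
which proves~\eqref{tensor}.

If $|\bsa|>R-\ell$, then $\prod_{i\in J}P^{a_i-1}\ge P^{R-\ell-r}$. Hence~\eqref{tensor} gives $\|\bsx_{\bsa}\|_1\lesssim\zeta+\sum_{i\in J}\|\bsx_{\bsa-\bse_i}\|_1$, and i) follows by induction on $|\bsa|$.

ii) We use induction on $r$. The case $r=0$ has $R<\ell$. For $c\le a\le\ell$ and $\omega\in\Omega_a$, collect the entries of $\bsx$ whose first index has level $a$ and equals $\omega$. This slice is a vector of unknowns for $\m K[r-1,R-a]$, and $R-a\le(r-1)c$. Its equations occur in $\m K[r,R]$, and distinct slices use disjoint sets of equations.

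Set to zero all such slices that are $P^{R-a-\ell-(r-1)}$-sparse. By induction, this changes $\bsx$ by $\lesssim\zeta$. Since the column weight is $\lesssim1$, the residual remains $\lesssim\zeta$. Let $S_a\subseteq\Omega_a$ index the surviving slices. The sparsity of $\bsx$ gives
\[
|S_a|\le P^{a-1}\qquad(c\le a\le\ell).
\]

We next reduce $|S_a|$ to at most $P^{c-1}$, successively for $a=c+1,\dots,\ell$. Suppose that $|S_{a-1}|\le P^{c-1}$, and let $B$ be a closure of $S_{a-1}$ for the expander $\m G_a$. Then $|B|\le P^{c-1}$. Every fiber along the first index at level $a$ is $P^{a-1}$-sparse, and the matching fiber at level $a-1$ is supported in $S_{a-1}$. By~\eqref{closure}, the slices at level $a$ with $\omega\notin B$ have total norm $\lesssim\zeta$. Set them to zero and replace $S_a$ by $S_a\cap B$. The residual again remains $\lesssim\zeta$.

Now all fibers along the first index at level $\ell$ are $P^c$-sparse. The assumption on $\m K$ gives $\|\bsx_{\bsa}\|_1\lesssim\zeta$ whenever $a_1=\ell$. If $|\bsa|\le R-\ell$, the tensor with levels $(\ell,a_2,\dots,a_r)$ is present. Lowering its first level by the equations gives $\|\bsx_{\bsa}\|_1\lesssim\zeta$. Part i) completes the proof.
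\end{proof}

\subsection{Hardness under identifiability}\label{sec:main}

\begin{theorem}\label{thm:id}
Fix $\varepsilon\in(0,1/2)$. A deterministic algorithm running in time $2^{O(\log^4N)}$ maps $\Phi$ to a matrix $\m A\in\{0,\pm1\}^{m\times n}$ of column weight at most $n^\varepsilon$ and a rational vector $\bsb$ with the following properties.
\begin{enumerate}[i)]
\item If $\Phi$ is satisfiable, then $\m A\bsx^*=\bsb$ for some $\bsx^*\in\Delta_n$ whose nonzero entries are at least $n^{-\varepsilon}$. In particular, $\|\bsx^*\|_0\le n^\varepsilon$.
\item If $\Phi$ is unsatisfiable, then $\|\m A\bsx-\bsb\|_1\ge n^{-\varepsilon}$ for all $n^{1-\varepsilon}$-sparse $\bsx\in\R^n$.
\item If $\Phi$ has at most one satisfying assignment, then $\|\m A\bsx\|_1\ge n^{-\varepsilon}\|\bsx\|_1$ for all $n^{1-\varepsilon}$-sparse $\bsx\in\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $c>2/\varepsilon$. Then choose $r$ so large that $R=rc$ satisfies $R-\ell-r\ge(1-\varepsilon/2)(R+\ell)$.

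\emph{The system.} For $\omega\in\Omega$, let $\m M_\omega$ be $\m M$ with additional rows that set all other coordinates in the block of $\omega$ to zero. Introduce unknowns $\bsz=(\bsx,(\bsx^\omega)_{\omega\in\Omega})$ and the equations
\begin{equation}\label{final}
\m M[r,R]\bsx=0,\qquad\m M_\omega[r,R]\bsx^\omega=0\ \ (\omega\in\Omega),\qquad\bsx=\sum_{\omega\in W}\bsx^\omega\ \ \text{for every block }W.
\end{equation}
The entries are $0,\pm1$, and the column weight is $\lesssim1$. The tensor of $\bsx$ with all levels zero is a scalar, which we call $x_0$.

For a satisfying assignment $u$, put $\bsxi_\ell=\bsxi(u)$ and $\bsxi_{a-1}=\m G_a\bsxi_a$. Let $\bsx_{\bsa}=\bsxi_{a_1}\otimes\dots\otimes\bsxi_{a_r}$. Let $\bsx^\omega=\bsx$ for $\omega$ in the support of $\bsxi(u)$, and $\bsx^\omega=0$ otherwise. This is a nonnegative integer solution of~\eqref{final} with $x_0=1$. Let $T\lesssim1$ be the sum of its other entries. Each $\m G_a$ has constant column sums, so $T$ can be computed without knowing $u$.

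Let $\m A$ be the matrix of~\eqref{final} without the column of $x_0$, and let $\bsb$ be $-1/T$ times that column. Then $P\le n\lesssim P^{R+\ell}$. This gives the running time, shows that factors hidden in $\lesssim$ are $n^{o(1)}$, and implies $n^{1-\varepsilon}+1\le P^{R-\ell-r}$. Dividing the above solution by $T$ proves i).

For ii) and iii), let $\Phi$ have at most one satisfying assignment. Let $\bsz$ be $P^{R-\ell-r}$-sparse, and let $\zeta$ be the $\ell_1$ norm of its residual in~\eqref{final}. It suffices to prove
\begin{equation}\label{goal}
\|\bsz\|_1\lesssim\zeta\ \text{ if $\Phi$ is unsatisfiable},\qquad\|\bsz\|_1\lesssim\zeta+|x_0|\ \text{ otherwise}.
\end{equation}
Indeed, ii) then follows by taking $x_0=1/T$, and iii) by taking $x_0=0$.

\emph{The wrong copies are small.} Let $\bsxi$ be as in Lemma~\ref{lem:base}, and let $S$ be its support. For $\omega\notin S$, all $P^c$-sparse $\bsy$ satisfy $\|\bsy\|_1\lesssim\|\m M_\omega\bsy\|_1$. If $\bsxi=0$, this is Lemma~\ref{lem:base}. Otherwise, that lemma places $\bsy$ close to some $t\bsxi$. One of the added rows reads a coordinate in $S$, and this bounds $|t|$. Lemma~\ref{lem:amp}~ii) now applies to each such copy, with a uniform constant. The copies have disjoint sets of equations, so
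\[
\sum_{\omega\notin S}\|\bsx^\omega\|_1\lesssim\zeta.
\]
If $S=\emptyset$, the last equations in~\eqref{final} give~\eqref{goal}. Otherwise, they give $\|\bsx-\bsx^\omega\|_1\lesssim\zeta$ for all $\omega\in S$. Since $|S|\lesssim1$, it remains to bound $\|\bsx\|_1$.

\emph{The main copy is controlled by $x_0$.} Consider a tensor of $\bsx$ whose $i$th index has level $\ell$. The added rows of the copies $\omega\in S$ show that its entries with $i$th index outside $S$ have total norm $\lesssim\zeta$. After we delete them, Lemma~\ref{lem:base} applies to each fiber along that index. The tensor is therefore within $\lesssim\zeta$ of a product $\bsxi_\ell\otimes\bsy$, with $\bsxi_\ell$ in position $i$.

Let $0<|\bsa|\le R-\ell$ and choose $i$ with $a_i\ge1$. Apply the last observation to the tensor obtained by raising $a_i$ to $\ell$, and then lower this level. We find that $\bsx_{\bsa}$ and $\bsx_{\bsa-\bse_i}$ are within $\lesssim\zeta$ of $\bsxi_{a_i}\otimes\bsy$ and $\bsxi_{a_i-1}\otimes\bsy$, respectively. Since $1\le\|\bsxi_a\|_1\lesssim1$ for all $a$,
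\[
\|\bsx_{\bsa}\|_1\lesssim\zeta+\|\bsx_{\bsa-\bse_i}\|_1.
\]
By induction, $\|\bsx_{\bsa}\|_1\lesssim\zeta+|x_0|$ for $|\bsa|\le R-\ell$. Lemma~\ref{lem:amp}~i) gives~\eqref{goal}.
\end{proof}

To compare this with recovery guarantees, define the normalized lower restricted eigenvalue
\[
\rho_s(\m A)=\min_{0<\|\bsx\|_0\le s}\frac{\|\m A\bsx\|^2}{\|\bsx\|^2\max_j\|\m A\bse_j\|^2}.
\]

\begin{corollary}\label{cor:rec}
Fix $\varepsilon\in(0,1/2)$ and assume that $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{O(\log^4N)})$. No randomized polynomial-time algorithm recovers from $(\m A,\m A\bsx^*)$, with probability at least $1/2$, every $\bsx^*\in\Delta_n$ whose nonzero entries are at least $n^{-\varepsilon}$. This holds under either one of the following promises.
\begin{enumerate}[a)]
\item $\m A$ has entries $0,\pm1$, and $\rho_s(\m A)\ge n^{-\varepsilon}/s$ for all $1\le s\le n^{1-\varepsilon}$.
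\item $\m A$ is an integer matrix with $m=\lfloor n^{1-\varepsilon}\rfloor$ rows, and every $m$ columns are linearly independent.
\end{enumerate}
\end{corollary}

\begin{proof}
Valiant and Vazirani~\cite{VV} give a randomized polynomial-time map that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. Convert its output to 3-CNF without changing the number of solutions, and apply Theorem~\ref{thm:id} with $\varepsilon/4$. Suppose that the solution is unique. For $s\le n^{1-\varepsilon}$ and $s$-sparse $\bsx$, part iii) gives
\[
\|\m A\bsx\|^2\ge\frac{\|\m A\bsx\|_1^2}{sn^{\varepsilon/4}}\ge\frac{n^{-3\varepsilon/4}}s\|\bsx\|^2.
\]
The squared column norms are at most $n^{\varepsilon/4}$, so a) holds.

For b), multiply $\m A$ and $\bsb$ on the left by a matrix with $\lfloor n^{1-\varepsilon}\rfloor$ rows and independent uniform entries from $\{1,\dots,4^n\}$. By a), each maximal minor of the product is a nonzero polynomial of degree at most $n$ in these entries. By the Schwartz--Zippel lemma, all maximal minors are nonzero with probability at least $1-n2^{-n}$.

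Run the recovery algorithm within its time bound. Accept if its output is an $n^\varepsilon$-sparse solution of the system from Theorem~\ref{thm:id}. By ii), an unsatisfiable formula is never accepted. A satisfiable one is accepted with inverse polynomial probability, and repetition contradicts the assumption.
\end{proof}

The order $1/s$ in a) is where convex methods start to work. The following statement is a version for the simplex of a known sampling argument~\cite{LM}. We include the proof for completeness.

\begin{proposition}\label{prop:lp}
If $\rho_s(\m A)>k/(s-k)$ for integers $s>k\ge1$, then every $k$-sparse $\bsx^*\in\Delta_n$ is the only solution of $\m A\bsx=\m A\bsx^*$ in $\Delta_n$.
\end{proposition}

\begin{proof}
Scale $\m A$ so that its largest column norm is one. Let $\bsx$ be another solution, let $\bsz=\bsx-\bsx^*$, and let $S$ be the support of $\bsx^*$. Outside $S$, the vector $\bsz$ is nonnegative, with mass $t=-\sum_{j\in S}z_j\le\sqrt k\|\bsz_S\|$. We have $t>0$, because $\m A$ has no nonzero $k$-sparse null vector. Replace this part by $t$ times the empirical measure of $s-k$ independent samples from its normalization. The resulting vector $\bsz'$ is $s$-sparse and $\mathbb E\,\m A\bsz'=0$. Therefore
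\[
\rho_s(\m A)\|\bsz_S\|^2\le\mathbb E\|\m A\bsz'\|^2\le\frac{t^2}{s-k}\le\frac k{s-k}\|\bsz_S\|^2,
\]
which is a contradiction.
\end{proof}

\begin{remark}
Let $k\le n^\varepsilon$ and $s=\lfloor n^{1-\varepsilon}\rfloor\ge2k$. By Proposition~\ref{prop:lp}, one linear program recovers $\bs x^*$ if $\rho_s>2n^\varepsilon/s$. Under the assumption of Corollary~\ref{cor:rec}, no efficient method does so for all instances with $\rho_s\ge n^{-\varepsilon}/s$. This threshold concerns the one-sided quantity $\rho_s$. We do not determine the threshold for the two-sided restricted isometry constant.
\end{remark}

Finally, recall that the spark of a matrix is the smallest number of linearly dependent columns.

\begin{corollary}\label{cor:real}
Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^4N)})$, neither $\min\{\|\bsx\|_0:\m A\bsx=\bsb,\ \bsx\in\R^n\}$ nor the spark of a matrix with $n$ columns can be approximated within $n^{1-\varepsilon}$ in deterministic polynomial time for rational inputs.
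\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:id} with $\varepsilon'=\varepsilon/3$, and use the matrix $[\m A\ \bsb]$ for the spark. If $\Phi$ is satisfiable, both quantities are at most $n^{\varepsilon'}+1$ by i). Otherwise, both exceed $n^{1-\varepsilon'}$ by ii) and iii).
\end{proof}

\section{Conclusion}

We have shown that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method for $\ell_0$-regularized least squares on the simplex improves the worst-case approximation exponent obtained by dropping the penalty. If NP has no randomized quasi-polynomial-time algorithms, recovery also remains hard for noiseless data and measures that are identifiable by a nearly linear margin. Under that assumption, a recovery theorem for the Bregman method of~\cite{PY}, or for any polynomial-time variant of it, cannot rest on identifiability alone. Our results concern worst-case instances and do not apply to random supports or weights. It remains open whether the reduction in Theorem~\ref{thm:id} can be made to run in polynomial time.

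\end{document}
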